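\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathcal H}
\begin{document}

\title{Almost sure global convergence of small-step backpropagation with momentum for linear networks with skip connections and full-rank data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear neural networks whose hidden nodes form an arbitrary directed acyclic graph (DAG), with full connections at the input and output. For the quadratic error and data satisfying a full-rank condition, we prove that gradient flow converges exponentially to a global minimizer from an open set of initial weights of full measure. The same holds for backpropagation with adaptive or constant momentum, once the learning rate is below a threshold that is uniform on compact subsets of this set. No bound on the weights is assumed, and depth, widths and output dimension are unrestricted. When all weights are trained, the limit is reduced-rank regression, with the rank limited by the minimum cut of the graph. The proof uses the recent non-oscillation theorem for gradient trajectories. As an example, linear AutoEncoders with skip connections that do not cross the code learn the principal components of any data set from almost every initialization.
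\end{abstract}

\section{Introduction}

Many successful neural networks are not sequential. In residual networks \cite{resnet} and densely connected networks \cite{densenet}, a layer receives input from several earlier layers, and the natural description of the architecture is a directed acyclic graph. Agarwal, Klobusicky and Schonfeld \cite{aks} studied backpropagation with adaptive momentum in this generality, extending results for shallow networks \cite{zhang,wu}. They proved convergence to a stationary point, assuming that the weights stay bounded and that stationary points are finite in number. Their theorem does not say whether the limit is any good, or how its quality depends on the graph, and they left the optimality of layers and skip connections as an open direction.

Global optimality is delicate even for sequential networks with linear activation. All local minima are then global \cite{baldi,kawaguchi}; see \cite{lizhang} for parallel towers. With two or more hidden layers, however, there are saddles at which the Hessian has no negative eigenvalue \cite{kawaguchi,achour}, and the stable manifold argument of \cite{lee} does not exclude them. Chitour, Liao and Couillet \cite{clc} conjectured that gradient flow nevertheless reaches a global minimizer from almost every point, and proved this for one hidden layer. Bah et al.\ \cite{bah} showed at any depth that almost every limit is optimal among matrices of its own rank, which might be too small. Their result was carried over to gradient descent in \cite{nguegnang}, and Josz and Li \cite{joszli} proved that the flow of a sequential network is bounded for all data. Global guarantees for deeper networks have been obtained near the identity, or under conditions on the initialization or the width; see for instance \cite{hardt,arora,duhu}.

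Our main result, Theorem \ref{main}, establishes almost sure global convergence for linear networks on every DAG with full input and output connections, under a full-rank condition on the data. Bottlenecks, pruned hidden edges, identity shortcuts and vector outputs are all allowed. The theorem applies to gradient flow and, at small learning rates, to the momentum iteration of \cite{aks}. For sequential networks and such data it gives the conclusion conjectured in \cite{clc}. For general graphs it shows that the final error depends on the architecture through a single integer, which is the minimum cut when all weights are trained.

General graphs bring two difficulties. Large contributions from different paths can cancel, so the balancing identities used in \cite{bah,clc,joszli} no longer bound the weights. Also, a path that is already in use can block the others, so that the signal has to be rerouted before the error can decrease. We handle the first difficulty by showing that the gradient cannot be radial at infinity. For the second, the key estimate is Theorem \ref{curv}: near a degenerate saddle, every small eigenvalue of the Hessian is controlled by the most negative one and the gradient. Its proof uses acyclicity only through the fact that no path contains an edge twice. Theorem \ref{null} then shows that such saddles attract a null set. That step relies on the non-oscillation of gradient trajectories, a conjecture of Moussu and Kurdyka (see \cite{kmp}) proved in the recent preprints \cite{nonosc1,nonosc2}.

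\section{Architecture for a linear network with skip connections}

This section defines the networks and the training algorithms, and states the convergence theorem. The proof is given in Section \ref{proofs}.

\subsection{DAG architecture and backpropagation}

A network has $l_0$ input nodes, $m$ output nodes, and finitely many hidden nodes joined by the edges of a DAG. Each hidden or output node returns the weighted sum of its inputs. Each edge between hidden nodes carries either its own trainable weight or a frozen constant, as in an identity shortcut. We write $w$ for the trainable hidden weights and $W(w)$ for the strictly triangular matrix of all weights between hidden nodes.

The input and output connections are \emph{full}. This means that each hidden node receives trainable edges from all input nodes or has no edge from the input, and that it sends trainable edges to all output nodes or has no edge to the output. These weights form matrices $V$ and $U$ respectively. Every architecture of \cite{aks}, in which chosen pairs of layers $i<j$ are joined by weight matrices, has this form.

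Let the columns of $X\in\R^{l_0\times J}$, $X\ne0$, and of $Y\in\R^{m\times J}$ be the inputs and the desired outputs. With $v=(U,w,V)\in\R^N$, the network output and the error are
\begin{equation}\label{model}
Z(v)=U\,G(w)\,V X,\qquad E(v)=\tfrac12\|Y-Z(v)\|^2 .
\end{equation}
Here $G(w)$ is the submatrix of $(I-W(w))^{-1}$ whose rows are the nodes feeding the output and whose columns are the nodes fed by the input. Its entries are sums, over directed paths, of products of weights. We also allow a full trainable connection from input to output, which adds a term $V_0X$ to $Z$.

Define the \emph{capacity} $\kappa=\max_w\rank G(w)$, with $\kappa=\infty$ if $V_0$ is present. The network computes exactly the linear maps of rank at most $\kappa$. Let $\Pi$ be the orthogonal projection onto the row space of $X$. By the Eckart--Young theorem, the least error is
\begin{equation}\label{estar}
E^*=\tfrac12\|Y-Y\Pi\|^2+\tfrac12\sum_{i>\kappa}\sigma_i(Y\Pi)^2,
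\end{equation}
where the singular values $\sigma_i$ are in decreasing order.

If no weight is frozen, $\kappa$ is the \emph{minimum cut}, the least number of hidden nodes meeting every path from input to output. Indeed, splitting each path at its first visit to a cut shows that $\rank G$ is at most the size of the cut. Conversely, Menger's theorem provides as many disjoint paths as there are nodes in a minimum cut. Weight one on these paths and zero elsewhere gives $G$ an identity submatrix of that size.

Write $q=\nabla E$. Gradient flow is the equation $\dot v=-q(v)$. For the discrete algorithms, let $q^k=q(v^k)$ and $\Delta v^k=v^k-v^{k-1}$, with $\Delta v^0=0$. Fix a learning rate $\eta>0$ and $s\in[0,1)$. The adaptive momentum rule of \cite{aks}, with momentum parameter $\tau=s\eta$, updates each weight by
\begin{equation}\label{adaptive}
\Delta v_i^{k+1}=s\eta\,|q_i^k|\operatorname{sign}(\Delta v_i^k)-\eta q_i^k ,
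\end{equation}
where $\operatorname{sign}0=0$. The constant momentum rule is
\begin{equation}\label{heavy}
\Delta v^{k+1}=s\,\Delta v^k-\eta q^k .
\end{equation}
Both reduce to gradient descent when $s=0$.

\subsection{Convergence of backpropagation}

We make one assumption, which concerns only the data.

\begin{hyp}\label{full}
$\rank(YX^T)=\min(m,\rank X)$.
\end{hyp}

For any $X$, this holds for almost every $Y$. It also holds whenever $Y=X$. Singular values may be repeated.

The following result replaces the hypothesis that stationary points are finite in number. It is the polynomial case of the non-oscillation theorem.

\begin{lemma}[\cite{nonosc1,nonosc2}]\label{osc}
Let $v(t)$ be a convergent gradient trajectory of a real polynomial on $\R^N$, and let $K\subset\R^N$ be semialgebraic. Then either $v(t)\in K$ for all large $t$, or $v(t)\notin K$ for all large $t$.
\end{lemma}

\begin{theorem}\label{main}
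Consider a linear DAG network with full input and output connections, and data satisfying Assumption \ref{full}. There is an open set $\mathcal G\subset\R^N$, whose complement has Lebesgue measure zero, with the following properties.
\begin{enumerate}
\item From every point of $\mathcal G$, gradient flow converges exponentially to a global minimizer of $E$.
\item For every compact $\mathcal K\subset\mathcal G$ and $s\in[0,1)$ there are $\eta_0,c,C>0$ such that, if $v^0\in\mathcal K$ and $0<\eta<\eta_0$, each of the iterations \eqref{adaptive} and \eqref{heavy} converges to a global minimizer, and
\[
E(v^k)-E^*\le Ce^{-c\eta k}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If $v^0$ is drawn from any fixed distribution with a density, the probability of convergence to a global minimizer therefore tends to one as $\eta\to0$. We do not claim that it equals one at a fixed $\eta$.
\end{remark}

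\section{Examples}

\subsection{DAG architecture and the final error}

The CrossEncoders of \cite{aks} are AutoEncoders, so $Y=X$, with skip connections that do not pass over the code layer. Suppose that the activation is linear, that consecutive layers are fully connected, and that the code is a narrowest layer, of width $l_{\mathbf c}$. Then $\kappa=l_{\mathbf c}$, and Assumption \ref{full} holds for every data set. From almost every initialization, the output converges to the projection of the data onto $l_{\mathbf c}$ leading principal directions. This is true at any depth and for any admissible pattern of skip connections. More generally, by \eqref{estar}, added connections lower the final error exactly when they increase $\min(\kappa,m,\rank X)$.

To see the rerouting problem, take hidden nodes $1,2$ fed by the input and $3,4$ feeding the output, with edges $1\to3$, $1\to4$ and $2\to4$. Let $X=I$ and $Y=\diag(2,1)$. Then $\kappa=2$ and
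\[
\det Z=w_{13}\,w_{24}\,\det U\,\det V .
\]
Suppose the path through $1\to4$ produces $Z=\diag(2,0)$ and all other weights vanish. This is a stationary point, and every other path meets the one in use. The determinant vanishes there to fourth order, although every path has only three edges. Theorem \ref{main} shows that such blocked states attract a null set.

\subsection{Limits of the hypotheses}

The theorem fails for sigmoids. Consider the network $x\mapsto\tanh(a\tanh(bx))$ with samples $(1,\tanh1)$ and $(2,\tanh3)$. The ratio $\tanh(2b)/\tanh b=2/(1+\tanh^2b)$ has nonzero derivative for $b\neq0$ and never equals $3$. For $ab\ne0$, the Jacobian of the two outputs is thus invertible and the residual is nonzero. Inspection of the axes shows that the origin is the only stationary point. Every gradient trajectory starting in the nonempty open set $\{E<E(0)\}$ is therefore unbounded.

The theorem also fails if edges share a weight. For $E=\frac12(ab^2c-1)^2$, the points with $b=0$ and $ac<0$ form a nondegenerate manifold of local minima with error $\frac12$, and they attract an open set.

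\section{Proof of convergence}\label{proofs}

\subsection{Notation and conventions}

We write $\Hs=\nabla^2E$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$, and set $\lambda_-=\max(0,-\lambda_1)$. Norms and inner products are Euclidean or Frobenius unless marked otherwise. Positive constants $c,C$ may change from line to line. Since $\|v(t)-v(0)\|^2\le tE(v(0))$, the flow exists for all $t\ge0$.

If $V_0$ is present, the gradient in $V_0$ alone gives
\begin{equation}\label{pl}
\|q\|^2\ge c\,(E-E^*)
\end{equation}
everywhere. Until Section \ref{final} we assume that $V_0$ is absent.

Let $n=\rank X$. After a singular value decomposition of $X$ and an orthogonal change of $V$, the error depends on only $n$ columns of $V$, and the others are constant under the flow. Dropping these and an additive constant, we may assume that $X$ is an invertible $n\times n$ matrix. Assumption \ref{full} then says that $Y\in\R^{m\times n}$ has full rank. With $R=Y-Z$, differentiation of \eqref{model} gives
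\begin{equation}\label{euler}
q_UU^T=-RZ^T,\qquad X^TV^Tq_V=-Z^TRX^T .
\end{equation}

We use curve selection, semialgebraic choice and Puiseux expansions freely \cite{bcr}. Besides Lemma \ref{osc}, we need four known results.

\begin{itemize}
\item[(F1)] (\L ojasiewicz \cite{loj}.) Near a stationary point $a$ of a polynomial $E$, we have $|E-E(a)|^\theta\le C\|q\|$ for some $\theta\in(0,1)$. A gradient trajectory with an accumulation point has finite length and converges to a stationary point.
\item[(F2)] (Gradient conjecture at infinity \cite{grandjean,djk}.) If a gradient trajectory of a polynomial tends to infinity, then a tail of the curve $v/\|v\|$ has finite length.
\item[(F3)] (L-regular cells \cite{kurdyka}.) Up to a set of dimension less than $N$, a bounded semialgebraic subset of $\R^N$ is a finite disjoint union of open sets, each of which has the form $\{(x,t):x\in\Omega',\ f_1(x)<t<f_2(x)\}$ in suitable orthonormal coordinates. Here $\Omega'\subset\R^{N-1}$ is open and semialgebraic, and $f_1<f_2$ are $C^1$ semialgebraic functions with bounded gradients.
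\item[(F4)] (Thom's condition \cite{kp,loi}.) Let $h$ be an analytic semialgebraic function on an open set. A semialgebraic subset of $\{h=0\}$ has a finite partition into semialgebraic $C^1$ submanifolds with the following property. If $v_j$ tends to a point of one of them, and $\zeta$ is tangent to it at that point, then $\langle\nabla h(v_j),\zeta\rangle=o(\|\nabla h(v_j)\|)$.
\end{itemize}
The property in (F4) survives refinement, so one partition serves for finitely many functions.

\subsection{Estimates on the weights}

\begin{lemma}\label{bounded}
Every gradient trajectory of \eqref{model} converges to a stationary point.
\end{lemma}

\begin{proof}
Otherwise $\|v(t)\|\to\infty$, by (F1). If the angle between $\dot v$ and $v$ were eventually bounded below, the derivative of $\log\|v\|$ would be at most a constant times the speed of $v/\|v\|$, contradicting (F2). So this angle tends to zero along a sequence of times. Curve selection then gives a $C^1$ semialgebraic curve $v(\rho)$, with $\|v(\rho)\|=\rho\to\infty$, on which $E$ is bounded, $q\neq0$, and
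\begin{equation}\label{radial}
q=-\frac{\|q\|}{\rho}\,\bigl(v+o(\rho)\bigr).
\end{equation}
We differentiate $E$ along this curve in two ways. Every bounded semialgebraic function $h(\rho)$ satisfies $\rho h'\to0$. Applied to $v/\rho$, this gives $\rho v'=v+o(\rho)$, and so
\begin{equation}\label{first}
\rho E'=-(1+o(1))\,\rho\|q\| .
\end{equation}

Next, $Z(\rho)$ is bounded. For large $\rho$ it has a $C^1$ semialgebraic singular value decomposition $Z=\sum_i\sigma_ia_ib_i^T$ with all $\sigma_i>0$. We have $\rho a_i'\to0$, $\rho b_i'\to0$, and $\rho\sigma_i'/\sigma_i\to-\alpha_i$ for some $\alpha_i\ge0$. From $E'=-\langle R,Z'\rangle$,
\[
\rho E'=-\sum_i\Bigl(\frac{\rho\sigma_i'}{\sigma_i}\,a_i^TRZ^Ta_i+(\rho a_i')^TRZ^Ta_i+b_i^TZ^TR\,(\rho b_i')\Bigr).
\]
By \eqref{euler} and \eqref{radial}, $RZ^T=\rho^{-1}\|q\|UU^T+o(\rho\|q\|)$ and $Z^TR=O(\rho\|q\|)$. Hence
\[
\rho E'=\frac{\|q\|}{\rho}\sum_i\alpha_i\|U^Ta_i\|^2+o(\rho\|q\|).
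\]
The sum is nonnegative, which contradicts \eqref{first}.
\end{proof}

\subsection{Estimates on curvature}

\begin{theorem}\label{curv}
Let Assumption \ref{full} hold, and let $v^*$ be a stationary point of \eqref{model}. If $v^*$ is a global minimizer, then \eqref{pl} holds near $v^*$. Otherwise, let $d$ be the number of nonpositive eigenvalues of $\Hs(v^*)$. Then, in a neighborhood of $v^*$, the stationary set has dimension less than $d$, and
\begin{equation}\label{key}
\lambda_d\le C\,(\lambda_-+\|q\|).
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\Hs(v^*)$ has a negative eigenvalue. Then \eqref{key} is immediate. By the implicit function theorem, the stationary set has local dimension at most the nullity of $\Hs(v^*)$, which is less than $d$.

Now assume $\Hs(v^*)\succeq0$. An invertible linear change of weights multiplies $\|q\|$ and each $\lambda_i$ by factors between two positive constants. Replacing $V$ by $VX$, we may thus take $X=I$. The proof has four steps. We separate the learned part of the output from the rest, bound both by the gradient, bound the second derivatives of the rest, and count dimensions.

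\textit{(1) (Separating the learned part).} By \eqref{euler}, $R$ and $Z$ have orthogonal row spaces and orthogonal column spaces at $v^*$. After orthogonal changes of the input and output bases,
\[
Z(v^*)=\diag(\Sigma,0),\qquad Y=\diag(\Sigma,T).
\]
Here $\Sigma$ is $r\times r$ and diagonal with entries $\sigma_i>0$. The matrix $T$ is rectangular and diagonal, and its diagonal entries $t_j$ are positive because $Y$ has full rank. Empty blocks are allowed. For $v$ near $v^*$, split $Z$ into corresponding blocks and set
\[
z=(Z_{11}-\Sigma,\,Z_{12},\,Z_{21}),\quad \Theta(z)=Z_{21}Z_{11}^{-1}Z_{12},\quad S=Z_{22}-\Theta(z),\quad f=\langle T,S\rangle .
\]
Then $Z=\mathcal L\diag(\Sigma,S)\mathcal R$, where
\[
\mathcal L(z)=\begin{pmatrix}Z_{11}\Sigma^{-1}&0\\ Z_{21}\Sigma^{-1}&I\end{pmatrix},\qquad
\mathcal R(z)=\begin{pmatrix}I&Z_{11}^{-1}Z_{12}\\0&I\end{pmatrix}.
\]
In particular, $\rank Z=r+\rank S$. The map $v\mapsto z$ has the right inverse $z\mapsto(\mathcal LU^*,w^*,V^*\mathcal R)$, so it is a submersion near $v^*$. The point $\xi=(\mathcal L^{-1}U,w,V\mathcal R^{-1})$ lies in the manifold $\{z=0\}$. The pair $(z,\xi)$ is an analytic chart in which $S$ and $f$ depend only on $\xi$, and
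\begin{equation}\label{split}
E=\phi(z)-f+\langle\Theta(z),S\rangle+\tfrac12\|S\|^2,\qquad
\phi(z)=\tfrac12\|z\|^2+\tfrac12\|\Theta(z)-T\|^2 .
\end{equation}

We have $\nabla\phi(0)=0$, and the quadratic form of $Q=\nabla^2\phi(0)$ is
\[
\|z\|^2-2\sum_{i,j}\frac{t_j}{\sigma_i}(Z_{12})_{ij}(Z_{21})_{ji}.
\]
It is nonnegative, since $E=\phi$ when $\xi=v^*$. Thus $t_j\le\sigma_i$ for all $i,j$. Its kernel is spanned by the directions $(Z_{12})_{ij}=(Z_{21})_{ji}$ for which $t_j=\sigma_i$. Each of these is the velocity of $z$, at $v^*$, under a simultaneous rotation of the coordinates $i$ and $r+j$ in the input and the output. These rotations fix $Y$. They act isometrically on the weights and preserve $E$ and $\rank Z$. By the implicit function theorem, a composition of small rotations moves any $v$ near $v^*$ to a point with
\begin{equation}\label{slice}
z\perp\ker Q .
\end{equation}
It suffices to prove \eqref{pl} and \eqref{key} at such points.

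\textit{(2) (First derivatives).} By \eqref{split}, $\nabla_zE=Qz+O(\|z\|^2+\|z\|\|S\|)$. Under \eqref{slice} this gives $\|z\|\le C\|q\|$.

If $v^*$ is a global minimizer, then $r=\min(\kappa,m,n)$, because $Y$ has full rank. So $S$ vanishes identically, and $E-E^*\le C\|z\|^2\le C\|q\|^2$. This proves \eqref{pl}.

From now on, $v^*$ is not a global minimizer. Then $S$ does not vanish identically near $v^*$. If it did, all minors of $Z$ of order $r+1$ would be zero polynomials, and the inequalities $t_j\le\sigma_i$ would make $v^*$ optimal.

Suppose $m\ge n$. For a square matrix $M$ of order $m-r$, let $\mathcal D$ denote differentiation along the linear vector field $\dot U=\diag(0,M)U$, $\dot w=0$, $\dot V=0$. Then $\mathcal DZ=\diag(0,M)Z$ and $\mathcal DS=MS$. Consequently
\[
\mathcal Df=\langle M^TT,S\rangle,\qquad \mathcal DE=-\langle M^TT,S\rangle+O(\|z\|^2+\|S\|^2).
\]
Since $T$ has full column rank, $M^TT$ can be any matrix of the size of $S$. For each entry $S_{ab}$ we therefore have a linear vector field $\mathcal D_{ab}$ with
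\begin{equation}\label{entries}
S_{ab}=\mathcal D_{ab}f=-\mathcal D_{ab}E+O(\|z\|^2+\|S\|^2)
\end{equation}
throughout a neighborhood of $v^*$. If $m<n$, the fields $\dot V=V\diag(0,M)$ give the same identities. By \eqref{split} we also have $q=-\nabla f+O(\|z\|+\|S\|)$. Under \eqref{slice}, it follows that
\begin{equation}\label{small}
\|z\|+\|S\|+\|\nabla f\|\le C\|q\| .
\end{equation}

Let $h$ be the value of the field $\mathcal D_{ab}$ at $v^*$. The output is constant on the line $v^*+\R h$. Since $\Hs(v^*)\succeq0$, this forces $\Hs(v^*)h=0$. That vector is the gradient of $\mathcal D_{ab}E$ at $v^*$. Differentiating the two equalities in \eqref{entries} now yields
\begin{equation}\label{ds}
\|\nabla S\|\le C(\|\nabla^2f\|+\|\nabla f\|),\qquad \nabla S(v^*)=0 .
\end{equation}

\textit{(3) (Second derivatives).} Derivatives in this step are taken in the weights $v$, at a point satisfying \eqref{slice}. From \eqref{split} and \eqref{small},
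\begin{equation}\label{hess}
\Hs=(Dz)^TQ\,Dz-\nabla^2f+O(\|q\|+\|\nabla S\|^2).
\end{equation}
Put $\varepsilon=\lambda_-+\|q\|+\|\nabla S\|^2$. On $\ker Dz$, equation \eqref{hess} gives $\nabla^2f\preceq C\varepsilon I$. For any vector $h$, let $\tilde h\in\ker Dz$ have the same $\xi$-component, so that $\|\tilde h\|\le C\|h\|$. As $f$ depends only on $\xi$, the chain rule gives
\[
\nabla^2f(h,h)=\nabla^2f(\tilde h,\tilde h)+O(\|\nabla f\|\,\|h\|^2).
\]
Hence $\nabla^2f\preceq C\varepsilon I$ on all of $\R^N$.

We now use acyclicity. No path contains an edge twice, so adding $t$ to a single weight adds to $Z$ the product of $t$ and a fixed matrix of rank at most one. Every minor of $Z$ is therefore affine in each weight. Let $g=\det Z_{11}$, with $g=1$ if $r=0$. The entries of $gS$ are minors of $Z$, so both $g$ and $gf$ are affine in each weight. Thus
\[
g\,\partial_i^2f=-2\,\partial_ig\,\partial_if,\qquad i=1,\dots,N,
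\]
and the trace of $\nabla^2f$ is $O(\|q\|)$. Together with the upper bound on its eigenvalues, this gives $\|\nabla^2f\|\le C\varepsilon$. By \eqref{ds},
\[
\|\nabla S\|+\|\nabla^2f\|\le C(\lambda_-+\|q\|+\|\nabla S\|^2),
\]
and near $v^*$ the last term can be absorbed on the left. So \eqref{hess} becomes
\[
\Hs=(Dz)^TQ\,Dz+O(\lambda_-+\|q\|).
\]
The first matrix on the right has constant nullity $\dim\{z=0\}+\dim\ker Q$. Evaluation at $v^*$ shows that this number is $d$. The Courant--Fischer formula now gives \eqref{key}.

\textit{(4) (The stationary set).} By \eqref{small} and invariance under the rotations, every stationary point near $v^*$ has $\rank Z=r$. It thus satisfies $S(\xi)=0$, and then $\nabla\phi(z)=0$ by \eqref{split}. The first equation defines a proper analytic subset of $\{z=0\}$. The second defines a set of dimension at most $\dim\ker Q$. The total dimension is at most $d-1$.
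\end{proof}

\subsection{Estimates on pairs of trajectories}

To compare gradients at two points, we will integrate along a path on which the normalized Hessian hardly changes. The next lemma supplies such paths. It is a pointwise form of the decomposition of Kurdyka and Orro \cite{orro}, in which the length of the path is controlled.

\begin{lemma}\label{cells}
Let $\Omega\subset\R^N$ be bounded and semialgebraic, and let $\delta>0$. Up to a set of dimension less than $N$, $\Omega$ is a finite disjoint union of open semialgebraic sets $K\subset\Omega$ with the following property. Any $a,b\in K$ are joined by a Lipschitz path $\gamma:[0,1]\to K$ with $\|\gamma'-(b-a)\|\le\delta\|b-a\|$ almost everywhere.
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=1$ being clear. By (F3), we may take $\Omega$ to be the band between $f_1$ and $f_2$ over $\Omega'$. For small $\varepsilon>0$, partition $\Omega'$ into finitely many semialgebraic sets on which both gradients vary by at most $\varepsilon$. Apply the induction hypothesis to each of them with parameter $\varepsilon$, and let $K$ be the band over one of the resulting sets.

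Given $a,b\in K$, let $\gamma_0$ be the path joining their projections, and let $l$ be the affine interpolation of their last coordinates. Put $g_1=f_1\circ\gamma_0+\nu$ and $g_2=f_2\circ\gamma_0-\nu$. For small $\nu>0$ we have $g_1<g_2$ on $[0,1]$, and $g_1<l<g_2$ at both ends. Define
\[
\gamma=\bigl(\gamma_0,\ \max(g_1,\min(l,g_2))\bigr).
\]
This path joins $a$ to $b$ in $K$. Outside a null set, each $g_i'$ varies by at most $C\varepsilon\|b-a\|$, with $C$ independent of $\varepsilon$. If $g_1\le l$ throughout, $g_1$ can be omitted from the formula. Otherwise $g_1'-l'$ takes both signs on sets of positive measure, so $|g_1'-l'|\le C\varepsilon\|b-a\|$ almost everywhere. The same reasoning applies to $g_2$. It remains to take $\varepsilon$ small.
\end{proof}

\begin{theorem}\label{null}
Let $v^*$ be a stationary point of a polynomial $E$, and let $\Hs(v^*)$ have $d$ nonpositive eigenvalues. Suppose that, near $v^*$, the stationary set has dimension less than $d$ and \eqref{key} holds. Then there is a closed ball $B$ about $v^*$ such that the points whose forward trajectories stay in $B$ form a null set.
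\end{theorem}

\begin{proof}
Fix an open ball $B'$ about $v^*$ such that, on a neighborhood of its closure, the hypotheses hold and $\lambda_{d+1}>\max(\lambda_d,0)$. The last condition is omitted if $d=N$. The orthogonal projection $P(v)$ onto the span of the first $d$ eigenvectors of $\Hs(v)$ is analytic and semialgebraic there. Split the gradient as $q=p+y$, with $p=Pq$. Then
\begin{equation}\label{dp}
Dp=P\Hs+O(\|q\|),\qquad Dy=(I-P)\Hs+O(\|q\|).
\end{equation}
Let $\delta>0$ be small; no constant below depends on it. Let $B$ have radius $\delta$, and set
\[
\mu=\|P\Hs\|_{\rm op},\qquad \Omega=\{v\in B':\|q\|<\delta\mu\}.
\]
A trajectory staying in $B$ has finite length and converges. By Lemma \ref{osc}, it eventually stays inside $\Omega$ or stays outside $\Omega$. The time-$t$ maps of the flow are local diffeomorphisms. So it suffices to find countably many null sets such that each of these trajectories lies in one of them at some integer time.

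\textit{(1) (The contracting directions).} The matrix $M=\Hs(I-P)+P$ satisfies $M\succeq c_0I$ on $B'$ for some $c_0>0$. Along a trajectory,
\begin{equation}\label{ydot}
\dot y=-My+(DP[q])\,q .
\end{equation}
For two trajectories $v,\tilde v$ in $B$, write
\[
u=\tilde v-v,\quad \hat p=p(\tilde v)-p(v),\quad \hat y=y(\tilde v)-y(v),\quad \omega=\|q(v)\|+\|q(\tilde v)\| .
\]
Subtracting the two copies of \eqref{ydot}, we obtain for almost every $t$
\begin{equation}\label{pair}
\dot u=-\hat p-\hat y,\qquad \frac d{dt}\|\hat y\|\le-c_0\|\hat y\|+C\omega\|u\| .
\end{equation}
If $u(0)$ lies in the range of $P(a)$ for some $a\in B$, then integrating \eqref{dp} along a segment gives
\begin{equation}\label{init}
\|\hat y(0)\|\le C\delta\|u(0)\| .
\end{equation}

\textit{(2) (Trajectories that stay in $\Omega$).} By \eqref{key}, $\mu\le C(\lambda_-+\|q\|)$. For small $\delta$ it follows that $\lambda_-\ge c_1\mu$ on $\Omega$, for some $c_1>0$. Partition $\Omega$ into finitely many semialgebraic sets on which $P\Hs/\mu$ varies by at most $\delta$, and apply Lemma \ref{cells} to each. By Lemma \ref{osc}, the trajectory eventually stays either in the exceptional null set or in a single set $K$.

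Partition the stationary set in $B'$ by (F4), applied to the components of $p$. Cover each manifold of the partition by countably many relatively open pieces $O$, so small that every chord of $O$ makes an angle at most $\delta$ with every tangent space of $O$. Let $\mathcal S(K,O)$ be the Borel set of points whose trajectory stays in $K\cap B$, has length at most $\delta$, and converges to a point of $O$. We show that this set is null.

Let $A$ be the value of the symmetric matrix $P\Hs/\mu$ at some point of $K\cap B$. Let $e$ be an eigenvector for its least eigenvalue, which is at most $-c_1$. By \eqref{dp},
\begin{equation}\label{frozen}
Dp=\mu\,(A+O(\delta))\quad\text{on }K .
\end{equation}
By Fubini's theorem, it is enough to show that each line parallel to $e$ meets $\mathcal S(K,O)$ at most once. Suppose that two distinct points of this set have $u(0)$ parallel to $e$. Then \eqref{init} holds. At each time, integrating \eqref{frozen} along the path of Lemma \ref{cells} gives a number $\bar\mu\ge0$ with
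\begin{equation}\label{chord}
\|\hat p-\bar\mu Au\|\le C\delta\bar\mu\|u\| .
\end{equation}

Put $\beta=c_1/(N+1)$. Some interval $(-\alpha-\beta,-\alpha)\subset[-c_1,0]$ contains no eigenvalue of $A$. Write $u=u_1+u_2$, where $u_1$ belongs to the eigenvalues at most $-\alpha-\beta$ and $u_2$ to those at least $-\alpha$. Define
\[
F_1=\|u_1\|-\|\hat y\|/c_0,\qquad F_2=\|u_2\|+\|\hat y\|/c_0,\qquad \chi=F_2/F_1 .
\]
Initially $u_2=0$, so $F_1>0$ and $\chi\le C\delta$. As long as $F_2<F_1$, we have $\|u\|\le F_1+F_2\le2F_1$. Then \eqref{pair} and \eqref{chord} give, almost everywhere,
\begin{align*}
\dot F_1&\ge\bigl(\bar\mu(\alpha+\beta-C\delta)-C\omega\bigr)F_1,\\
\dot F_2&\le\bar\mu(\alpha F_2+C\delta F_1)+C\omega F_1 .
\end{align*}
For small $\delta$ these imply
\[
\dot F_1\ge-C\omega F_1,\qquad \dot\chi\le\bar\mu(C\delta-\beta\chi)+C\omega .
\]
Thus $\dot\chi\le C\omega$ whenever $\chi\ge C\delta/\beta$. Since $\int_0^\infty\omega\,dt\le2\delta$, we conclude that $\chi=O(\delta)$ and $F_1\ge F_1(0)/2$ for all time. The difference $u_\infty$ of the two limits therefore satisfies
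\begin{equation}\label{lower}
u_\infty\ne0,\qquad \|Au_\infty\|\ge\tfrac12\beta\|u_\infty\| .
\end{equation}

On the other hand, let $\zeta$ be tangent to $O$ at the limit of $v(t)$. By (F4) and \eqref{frozen}, $Dp(v(t))\zeta=o(\mu(v(t)))$, and hence $\|A\zeta\|\le C\delta\|\zeta\|$. Since $u_\infty$ is a chord of $O$, we get $\|Au_\infty\|\le C\delta\|u_\infty\|$. For small $\delta$ this contradicts \eqref{lower}.

\textit{(3) (Trajectories that stay outside $\Omega$).} Along such a trajectory, $\|Dp\|\le C\|q\|/\delta$. Since $\dot p=-Dp\,q$ and $p\to0$,
\[
\|p(v(t))\|\le\frac C\delta\int_t^\infty\|q\|^2=\frac C\delta\Bigl(E(v(t))-\lim_{t'\to\infty}E(v(t'))\Bigr).
\]
By (F1), the right side is eventually at most $\|q\|/2$. Then $\|q\|\le2\|y\|$, and \eqref{ydot} shows that $q$ decays exponentially. At all late times the trajectory thus lies in the Borel set $\mathcal S_0$ of points whose trajectory stays in $B\setminus\Omega$ and satisfies $\int_0^\infty(1+t)\|q\|\,dt\le\delta^2$.

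Take two points of $\mathcal S_0$ with $u(0)$ in the range of $P(v^*)$, and let $\bar u=\sup_t\|u(t)\|$. Subtracting the equations for $\dot p$ gives $\|\frac d{dt}\hat p\|\le C\omega\bar u/\delta$. As $\hat p\to0$,
\[
\int_0^\infty\|\hat p\|\,dt\le\frac{C\bar u}{\delta}\int_0^\infty t\,\omega\,dt\le C\delta\bar u .
\]
By \eqref{pair} and \eqref{init}, the same bound holds for $\int_0^\infty\|\hat y\|\,dt$. Hence $\|u(t)-u(0)\|\le C\delta\bar u$ for all $t$, which gives $\|u_\infty\|\ge\|u(0)\|/2$.

The intersection of $\mathcal S_0$ with any $d$-plane parallel to the range of $P(v^*)$ is therefore a Lipschitz image of a subset of the stationary set in $B$. That set is semialgebraic of dimension less than $d$, so the intersection has zero $d$-dimensional measure. By Fubini's theorem, $\mathcal S_0$ is null.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{final}

We return to the original coordinates and again allow $V_0$. Let $\mathcal G$ be the set of points whose gradient trajectory converges to a global minimizer.

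\textit{(1) (Gradient flow).} Wherever \eqref{pl} holds, $E-E^*$ decays exponentially along the flow, and the length traveled is at most $C\sqrt{E-E^*}$, evaluated at the starting point. If $V_0$ is present, this gives $\mathcal G=\R^N$ and part 1.

Otherwise, Theorems \ref{curv} and \ref{null} attach a ball to each stationary point that is not a global minimizer. The interiors of countably many of these balls cover all such points. By Lemma \ref{bounded}, a trajectory starting outside $\mathcal G$ stays in one of them from some integer time on. So the complement of $\mathcal G$ is null.

By Theorem \ref{curv}, \eqref{pl} holds on a ball about each global minimizer. The length bound keeps every trajectory that starts close enough to the center inside this ball. Hence $\mathcal G$ is open and convergence is exponential.

\textit{(2) (Following the flow).} The rest of the proof combines approximation on a finite time interval with a local length estimate, as in \cite{jll}. While the iterates remain in a fixed bounded set, both rules have steps of size $O(\eta)$.

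For \eqref{adaptive} and $k\ge1$, the condition $s<1$ gives $\operatorname{sign}\Delta v_i^k=-\operatorname{sign}q_i^{k-1}$. If $q_i^k$ and $q_i^{k-1}$ have different signs, then $|q_i^k|\le|q_i^k-q_i^{k-1}|$. Therefore
\[
\|\Delta v^{k+1}+(1+s)\eta q^k\|\le2\eta\|q^k-q^{k-1}\|=O(\eta^2).
\]
For \eqref{heavy}, the sequence $v^k+\frac s{1-s}\Delta v^k$ lies within $O(\eta)$ of $v^k$ and has increments $-\frac\eta{1-s}q^k$. Both rules are thus Euler schemes for the flow, with local error $O(\eta^2)$ after the first step. By Gronwall's inequality they follow it within $O(\eta)$ on bounded time intervals, locally uniformly in $v^0$.

Fix a point of $\mathcal G$ whose trajectory has limit $v^*$. Given any neighborhood of $v^*$, the iterates enter it after $O(1/\eta)$ steps, for all small $\eta$ and all $v^0$ near the fixed point.

\textit{(3) (Local convergence).} For \eqref{adaptive}, put $\mathcal E^k=E(v^k)-E^*$ and $b_k=\eta\|q^k\|$. For \eqref{heavy}, put
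\[
\mathcal E^k=E(v^k)-E^*+\frac{\|\Delta v^k\|^2}{2\eta},\qquad b_k=\|\Delta v^k\|+\|\Delta v^{k+1}\| .
\]
The two rules satisfy, respectively,
\[
\langle q^k,\Delta v^{k+1}\rangle\le-(1-s)\eta\|q^k\|^2,\qquad
\eta\langle q^k,\Delta v^{k+1}\rangle\le\tfrac s2\|\Delta v^k\|^2-\bigl(1-\tfrac s2\bigr)\|\Delta v^{k+1}\|^2 .
\]
In both cases $\eta\|q^k\|\le b_k$ and $\|\Delta v^{k+1}\|\le2b_k$. Let $\eta$ be small, and let $v^k$ lie in a fixed ball about $v^*$ on which \eqref{pl} holds. Taylor's theorem and \eqref{pl} give
\[
\mathcal E^k-\mathcal E^{k+1}\ge c\,b_k^2/\eta,\qquad \mathcal E^k\le C\,b_k^2/\eta^2 ,
\]
with constants independent of $\eta$. It follows that
\[
\mathcal E^{k+1}\le(1-c\eta)\mathcal E^k,\qquad \|\Delta v^{k+1}\|\le C\bigl(\sqrt{\mathcal E^k}-\sqrt{\mathcal E^{k+1}}\bigr).
\]
By step (2), we can arrange that the iterates reach a point where $\|v^k-v^*\|$ and $\mathcal E^k$ are as small as we wish. The second inequality then keeps them in the ball and makes their increments summable. The first gives the stated rate and shows that the limit is a global minimizer. A finite cover of $\mathcal K$ makes $\eta_0$, $c$ and $C$ uniform. \qed

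\section{Conclusion}

For linear DAG networks with full input and output connections and full-rank data, backpropagation with momentum finds a global minimizer from almost every initialization, provided that the learning rate is small enough. Neither bounded weights nor a finite stationary set has to be assumed, and the graph affects the final error only through its capacity.

Three questions remain. Assumption \ref{full} is essential to our proof of \eqref{entries}, and we do not know whether almost sure global convergence holds on every DAG without it. We have not proved an almost everywhere statement at a fixed learning rate. Finally, our constants do not bound the time spent near saddles, which is where graphs of equal capacity may differ.

\end{document}
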